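\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf
A Short Proof of the Stabilization Condition for\\
Heterogeneous Multiagent Systems with Subsidy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study selfish agents who follow multipopulation replicator dynamics,
and a government that subsidizes them while observing only the total
share of each action. Morimoto, Kanazawa, and Ushio gave a condition
under which the subsidy stabilizes a target equilibrium point and makes
it attract every interior state. The condition has three parts: the
target is the only equilibrium point with its total shares, the subsidy
exceeds a given threshold, and a payoff inequality holds at all states
with those shares. We give a short, self-contained proof of their
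theorem. A perturbation of one population at a time shows that their
Lyapunov function has a negative derivative everywhere except at the
target. Their boundary estimates, their analysis of invariant sets, and
LaSalle's principle are then unnecessary. The proof also shows that the
third part of the condition follows from the first two.
\end{abstract}

\section{Introduction}
In a heterogeneous multiagent system, the agents share a set of actions
but evaluate the outcomes differently. When successful actions spread
within each population of like-minded agents, the system follows
multipopulation replicator dynamics. Selfish behavior may then lead away
from a desirable equilibrium point, and a controller, called a
government, may pay subsidies to prevent this.

Kanazawa et al.\ studied such control for one population \cite{KFUM}, and
Ichiba et al.\ for several populations whose members the government can
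identify \cite{IKU}. Morimoto, Kanazawa, and Ushio treated a government
that sees only the total shares of the actions, first for two populations
and two actions \cite{MKU12}, and then in general \cite[Theorem~1]{MKU}.
Fujishima studied congestion pricing under the same restriction on
information \cite{Fuj}.

The proof in \cite{MKU} uses relative entropy as a weak Lyapunov
function. It estimates the dynamics near the boundary, builds a compact
invariant set from the estimate, examines the largest invariant set on
which the derivative of the entropy vanishes, and applies LaSalle's
invariance principle. Our comparisons refer to that proof. The same
authors later published a journal paper on the subject \cite{MKU16},
whose text we have not been able to consult.

In this paper, we show that the derivative vanishes only at the target,
so that none of these four steps is needed. The threshold on the subsidy
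says that the derivative is negative whenever the total shares differ
from their target values. A deviation by a single population always
changes the total shares. It follows that the target is a Nash
equilibrium of the subsidized game, and this determines the sign of the
derivative at all remaining states.

The tools are classical. The limit along a line segment is Minty's
argument \cite{Minty}; Hofbauer and Sandholm use it to show that a
globally neutrally stable state is a Nash equilibrium \cite{HS}. The
Lyapunov function is that of \cite{MKU}, and its use for evolutionarily
stable states goes back to Hofbauer, Schuster, and Sigmund \cite{HSS} and
Zeeman \cite{Zee}; see also \cite{MS}. What we add is the observation
that two of the three hypotheses in \cite{MKU} already make the target a
globally evolutionarily stable state, in the sense of \cite{HS}, of the
subsidized game. Our proof does not invoke any result from these papers.

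Sections II and III recall the model and the subsidy. Section IV proves
the theorem and illustrates it with an example.

\section{Multipopulation replicator dynamics}
We keep the notation of \cite{MKU}:
\begin{itemize}
\item $P=\{1,\ldots,m\}$ and $S=\{1,\ldots,n\}$: the populations and the
actions, where $m,n\geq2$;
\item $\Delta$: the probability simplex in $\mathbf{R}^n$, with vertices
$e_1,\ldots,e_n$;
\item $C(z)=\{i\in S\mid z_i>0\}$: the actions used in $z\in\Delta$;
\item $x=(x^1,\ldots,x^m)\in\Delta^m$: the state, where $x_i^k$ is the
fraction of population $k$ that uses action $i$;
\item $v^k>0$: the size of population $k$, with $\sum_k v^k=1$;
\item $y=\sum_k v^kx^k\in\Delta$: the output of the state $x$; and
\item $u^k(z,y)=z^TA^ky$: the payoff of $z\in\Delta$ in population $k$,
where $A^k$ is any real $n\times n$ matrix.
\end{itemize}
Without control, the state evolves according to
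\begin{equation}\label{eq:free}
\dot x_i^k=\left\{u^k(e_i,y)-u^k(x^k,y)\right\}x_i^k .
\end{equation}

\section{Replicator dynamics with subsidy}
Fix a target output $y^*\in\Delta$ and a subsidy level $d>0$. Each agent
who uses action $i$ receives $df_i(y)$, where
\[
f_i(y)=\begin{cases}
y_i^*/y_i & (y_i^*>0),\\
0 & (y_i^*=0).
\end{cases}
\]
With the subsidized payoff $\tilde u^k(z,y)=u^k(z,y)+d\,z^Tf(y)$, which
is linear in $z$, the controlled dynamics is
\begin{equation}\label{eq:dyn}
\dot x_i^k=\left\{\tilde u^k(e_i,y)-\tilde u^k(x^k,y)\right\}x_i^k
\end{equation}
on the domain $\bar\Delta^m=\{x\in\Delta^m\mid C(y^*)\subseteq C(y)\}$.
There the right-hand side is smooth, sums to zero over $i$, and contains
the factor $x_i^k$. Hence each initial state has a unique local solution,
which stays in $\Delta^m$ and preserves every $C(x^k)$.

Let $\bar X$ be the set of states with output $y^*$, and let $X^*$ be the
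set of equilibrium points of Eq.~\eqref{eq:free} in $\bar X$. At a state
in $\bar X$, every action in use receives the same subsidy $d$, so the
right-hand sides of Eqs.~\eqref{eq:free} and \eqref{eq:dyn} agree. Thus
$X^*$ is also the set of equilibrium points of Eq.~\eqref{eq:dyn} in
$\bar X$.

\section{Global stabilization}

\subsection{Stabilization condition and its proof}
For a target $x^*\in X^*$ and $x\in\bar\Delta^m$, put
\begin{align*}
F_1(x)&=\sum_{k\in P}v^k\left\{u^k(x^{k*},y)-u^k(x^k,y)\right\},\\
F_2(x)&=\sum_{i\in S}(y_i^*-y_i)f_i(y).
\end{align*}
Subtracting $\sum_i(y_i^*-y_i)=0$ gives the familiar chi-square form
\[
F_2(x)=\sum_{i\in C(y^*)}\frac{(y_i^*-y_i)^2}{y_i}
+\sum_{i\notin C(y^*)}y_i .
\]
Therefore $F_2>0$ outside $\bar X$, and there we define
$\bar d(x)=-F_1(x)/F_2(x)$.

In \cite{MKU}, global stability refers to initial states in
$\mathrm{int}(\Delta^m)$. We allow all initial states in
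\[
U=\{x\in\Delta^m\mid C(x^{k*})\subseteq C(x^k)\text{ for all }k\in P\}.
\]
This is an open neighborhood of $x^*$ in $\Delta^m$, and
$\mathrm{int}(\Delta^m)\subseteq U\subseteq\bar\Delta^m$.

\begin{theorem}
Suppose that $X^*=\{x^*\}$ and
\[
d>\max\Big\{0,\ \sup_{x\in\bar\Delta^m\setminus\bar X}\bar d(x)\Big\}.
\]
Then $x^*$ is globally asymptotically stable for Eq.~\eqref{eq:dyn}: it
is Lyapunov stable, and every solution starting in $U$ exists for all
$t\geq0$ and converges to $x^*$.
\end{theorem}

\noindent({\it Proof of Theorem 1})

We show that the function
\begin{align*}
W(x)&=\sum_{k\in P}v^k
\left\{\tilde u^k(x^{k*},y)-\tilde u^k(x^k,y)\right\}\\
&=F_1(x)+dF_2(x)
\end{align*}
is positive on $\bar\Delta^m\setminus\{x^*\}$. Outside $\bar X$, this is
the assumption on $d$:
\begin{equation}\label{eq:off}
W(x)=\{d-\bar d(x)\}F_2(x)>0\qquad(x\notin\bar X).
\end{equation}

To treat $\bar X$, we first claim that, for all $k$ and $i$,
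\begin{equation}\label{eq:nash}
r_i^k:=\tilde u^k(x^{k*},y^*)-\tilde u^k(e_i,y^*)\geq0 .
\end{equation}
This is trivial if $x^{k*}=e_i$. Otherwise, replace the $k$-th component
of $x^*$ by $(1-s)x^{k*}+se_i$, where $0<s<1$. The new state lies in $U$
and has output $y^{(s)}=y^*+sv^k(e_i-x^{k*})\neq y^*$. At this state,
Eq.~\eqref{eq:off} reads
\[
sv^k\left\{\tilde u^k(x^{k*},y^{(s)})-\tilde u^k(e_i,y^{(s)})\right\}>0 .
\]
Dividing by $sv^k$ and letting $s\to0$ proves Eq.~\eqref{eq:nash}.

For $x\in\bar X$, we now have
\begin{equation}\label{eq:on}
W(x)=\sum_{k\in P}\sum_{i\in S}v^kx_i^kr_i^k\geq0 .
\end{equation}
If equality holds, then $r_i^k=0$ whenever $x_i^k>0$. In each population,
all actions in use then earn the same subsidized payoff. So $x$ is an
equilibrium point of Eq.~\eqref{eq:dyn} in $\bar X$, that is, $x=x^*$.
This proves the positivity of $W$.

The rest is Lyapunov's direct method. On $U$, let
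\[
V(x)=\sum_{k\in P}\sum_{i\in C(x^{k*})}
v^kx_i^{k*}\log\frac{x_i^{k*}}{x_i^k}.
\]
Equation~\eqref{eq:dyn} gives $\dot V=-W$. We have $V(x^*)=0$, and $V>0$
elsewhere because $a\log(a/b)>a-b$ for distinct $a,b>0$. Each summand of
$V$ is bounded below and tends to $+\infty$ as $x_i^k\to0$, so the sets
$K_c=\{x\in U\mid V(x)\leq c\}$ are compact. They are forward invariant
since $\dot V\leq0$, and hence solutions in $U$ exist for all $t\geq0$.
For each $c>0$, the continuous function $W$ has a positive lower bound on
the compact set $\{c\leq V\leq V(x(0))\}$, so $x(t)$ lies in $K_c$ after
a finite time. Finally, the sets $K_c$ with $c>0$ are nested compact
neighborhoods of $x^*$ with intersection $\{x^*\}$, so every neighborhood
of $x^*$ contains one of them. This gives both stability and convergence.
\hfill$\Box$

\medskip
Theorem~1 of \cite{MKU} has the additional hypothesis that $F_1\geq0$ on
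$\bar X$, and is therefore contained in the theorem above. Since $F_1=W$
on $\bar X$, Eq.~\eqref{eq:on} shows that this hypothesis follows from
the other two. Moreover, $U$ is the whole basin of attraction, because a
share that starts at zero remains zero.

\subsection{Example}
We revisit the example of \cite{MKU}, in which
$(v^1,v^2,v^3)=(0.2,0.3,0.5)$ and
\[
A^1=\begin{bmatrix}2&1\\3&4\end{bmatrix},\quad
A^2=\begin{bmatrix}3&1\\2&4\end{bmatrix},\quad
A^3=\begin{bmatrix}3&4\\1&2\end{bmatrix}.
\]
Take $y^*=(0.8,0.2)^T$. At this output, the payoff of action 1 minus that
of action 2 is $-1.4$, $0.2$, and $2$ in the three populations. No
population is indifferent, so each uses a single action at any point of
$X^*$. The population sizes then force $X^*=\{(e_2,e_1,e_1)\}$. Both
actions receive the subsidy $d$ at $y^*$, and Eq.~\eqref{eq:on} becomes
\[
W(x)=0.28\,x_1^1+0.06\,x_2^2+x_2^3\qquad(x\in\bar X).
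\]
This vanishes only at the target. Thus, on $\bar X$, where the government
sees no error and the subsidy has no effect, the agents' own payoffs make
$V$ decrease.

\section{Conclusion}
We proved the stabilization theorem of Morimoto, Kanazawa, and Ushio by
showing that relative entropy is a strict Lyapunov function. The proof
uses only the uniqueness of the equilibrium point with the target output
and the threshold on the subsidy. Their remaining hypothesis is a
consequence of these two and need not be checked when the subsidy is
designed.

\end{document}
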